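# APPROXIMATING COMMON FIXED POINTS OF NONEXPANSIVE SEMIGROUPS BY METRIC PROJECTIONS BEYOND UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid method of Atsushiba and Takahashi for a nonexpansive semigroup on a bounded closed convex set, with an asymptotically left invariant sequence of means. We prove strong convergence in every weakly uniformly convex Banach space which is either 2-rotund, or reflexive with the Kadec–Klee property and an equivalent asymptotically uniformly smooth norm. This covers uniformly convex spaces, their $\ell^2$-sums, and a renorming of every separable reflexive space. The main step is a demiclosedness principle for nonexpansive self-mappings in these spaces. An example shows that weak uniform convexity cannot be replaced by strict convexity.

*Mathematics Subject Classification.* Primary 47H09, 47H20; Secondary 46B20.

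*Key words and phrases.* Nonexpansive semigroup, hybrid method, demiclosedness principle, weak uniform convexity, strong convergence.

Let $C$ be a nonempty bounded closed convex subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. In Hilbert spaces, Nakajo and Takahashi [15] approximated a fixed point of $T$ by projecting the initial point onto outer approximations of the fixed point set $F(T)$. Matsushita and Takahashi [13] carried this hybrid method over to Banach spaces by using closed convex hulls of sets of approximate fixed points. For a nonexpansive semigroup $\mathcal S=\{T(t):t\in S\}$ and an asymptotically invariant sequence of means $\{\mu_n\}$, Atsushiba and Takahashi [1] considered the scheme

$$
\begin{aligned}
&x_1=x\in C,\\
&C_n=\overline{\mathrm{co}}\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\},\\
&D_n=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\},\\
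&x_{n+1}=P_{C_n\cap D_n}x,
\end{aligned}\tag{1}
$$

where $0<t_n<1$ and $t_n\to0$. Their Theorem 2.2 states that $\{x_n\}$ converges strongly to the common fixed point nearest to $x$, provided that $E$ is uniformly convex and smooth and $S$ is commutative. Later, Kimura and Nakajo [11] treated families of nonexpansive mappings by means of Mosco convergence, and Dehghan [5] treated asymptotically nonexpansive mappings. These results, like all extensions of (1) known to us, assume uniform convexity. It enters through Browder's demiclosedness principle [2] and Bruck's estimate for convex combinations [3].

In this paper, we replace uniform convexity by *weak uniform convexity* together with one of the following conditions:

**(A)** $E$ is 2-rotund;

**(B)** $E$ is reflexive and has an equivalent asymptotically uniformly smooth norm.

Uniformly convex spaces satisfy all of these assumptions, and (B) holds for every norm on a superreflexive space. We first prove that $I-T$ is demiclosed at zero in such spaces (Theorem 2.2). We then prove that the hybrid method converges weakly, and that it converges strongly if $E$ has the Kadec–Klee property, which is automatic under (A) (Theorem 2.5). The result applies, for instance, to $(\sum_{k\ge2}L^k[0,1])_{\ell^2}$ with its usual norm, a space with no equivalent uniformly convex norm. We also remove smoothness and commutativity, but this is a lesser point; see [12] for means on noncommutative semigroups acting in uniformly convex spaces. We do not know whether reflexivity alone can replace (A) and (B).

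Several ideas are borrowed. The construction of approximate fixed points lying metrically between two given ones goes back to Maurey [14]. The use of iterated weak limits with asymptotic smoothness follows Kalton and Randrianarivony [10]. Weak limits of nested averages of resolvents also occur in the recent preprint [17] on the existence of fixed points in reflexive spaces, whose results we do not use.

## 1. Preliminaries

All Banach spaces are real. The value of $f\in E^*$ at $y\in E$ is written $f(y)$ or $\langle y,f\rangle$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\overline{\mathrm{co}}$ for the closed convex hull.

The space $E$ is *weakly uniformly convex* if

$$\|u_n\|\to r,\quad\|v_n\|\to r,\quad\|u_n+v_n\|\to2r\quad\Longrightarrow\quad u_n-v_n\rightharpoonup0 .$$

This implies strict convexity, and it is equivalent to uniform Gâteaux differentiability of the norm of $E^*$; see [6]. The space $E$ has the *Kadec–Klee property* if $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $u_n\to u$. It is *2-rotund* if every sequence with $\|u_n\|\to r$ and $\lim_{m,n\to\infty}\|u_m+u_n\|=2r$ converges strongly. A 2-rotund space is reflexive and has the Kadec–Klee property [8].

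A norm $|\cdot|$ on $E$ is *asymptotically uniformly smooth* (see [9]) if for each $\varepsilon>0$ there is $\tau>0$ with the following property. Whenever $|v|=1$ and $0<b\le\tau$, there is a closed subspace $Y$ of finite codimension such that $|v+y|\le1+\varepsilon b$ for all $y\in Y$ with $|y|\le b$. Uniformly smooth norms have this property, so superreflexive spaces satisfy (B); see [6].

Fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$, and let $\varepsilon,\tau$ be as above. If $|v|\le r$, $0<b\le\tau r$, $|u_j|\le b$ and $u_j\rightharpoonup0$ along $\mathcal U$, then

$$\lim_{j\to\mathcal U}|v+u_j|\le r+\varepsilon b.\tag{2}$$

Indeed, by scaling and convexity in $v$ we may assume that $|v|=r=1$. Then (2) holds because the distance from $u_j$ to $Y$ tends to $0$ along $\mathcal U$.

Let $E$ be reflexive and strictly convex, and let $K\subset E$ be nonempty, closed and convex. Every $x\in E$ has a unique nearest point $P_Kx$ in $K$. If $E$ is also smooth, with duality mapping $J$, then

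$$\langle P_Kx-z,J(x-P_Kx)\rangle\ge0\qquad(z\in K).\tag{3}$$

In a strictly convex space, the fixed point set of a nonexpansive self-mapping of a closed convex set is closed and convex. See [18] for these facts.

Let $C$ be a nonempty bounded closed convex set. Throughout, $L$ denotes a positive number with $\operatorname{diam}C\le L$. For a nonexpansive mapping $T:C\to C$ we put

$$d(y)=\|y-Ty\|,\qquad V=\frac{I+T}{2},\qquad A_N=\frac1N\sum_{k=0}^{N-1}T^k .$$

Then $d(Ty)\le d(y)$, $d(Vy)\le d(y)$ and $d(y)\le d(z)+2\|y-z\|$. We say that $I-T$ is *demiclosed at zero* if $z_n\in C$, $z_n\rightharpoonup w$ and $d(z_n)\to0$ imply $Tw=w$.

For $j\in\mathbb N$ and $a\in C$, the contraction principle gives a unique $R_ja\in C$ with

$$R_ja=\frac1j\,a+\Bigl(1-\frac1j\Bigr)TR_ja.$$

This equation shows that $R_j$ is nonexpansive, that $R_ja-TR_ja=(a-TR_ja)/j$, and that $\|R_jz-z\|\le(j-1)d(z)$. Hence

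$$d(R_ja)\le L/j,\qquad\|R_ja-z\|\le\|a-z\|+j\,d(z)\qquad(a,z\in C).\tag{4}$$

We need the following theorem of Edelstein and O'Brien [7].

**Lemma 1.1.** *Let $C$ be a nonempty bounded convex subset of a normed space and let $T:C\to C$ be nonexpansive. Then $\lim_{m\to\infty}\sup_{y\in C}d(V^my)=0$.*

Let $S$ be a semigroup, not necessarily commutative, and let $B(S)$ be the space of bounded real functions on $S$ with the supremum norm. Put $(\ell_sg)(t)=g(st)$. Let $X$ be a subspace of $B(S)$ which contains $1$ and is invariant under every $\ell_s$. A *mean* on $X$ is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$; it satisfies $\mu(g)\le\sup g$. A sequence $\{\mu_n\}$ of means is *asymptotically left invariant* if $\|\mu_n-\ell_s^*\mu_n\|\to0$ for every $s\in S$.

A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\in S\}$ of nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. Its common fixed point set is written $F(\mathcal S)$. We call a space $X$ as above *admissible* for $\mathcal S$ if it contains $t\mapsto f(T(t)y)$ for all $y\in C$ and $f\in E^*$. If $E$ is reflexive and $\mu$ is a mean on an admissible space, then for each $y\in C$ there is a unique $T_\mu y\in C$ such that

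$$f(T_\mu y)=\mu_t\,f(T(t)y)\qquad(f\in E^*);$$

see [18]. Clearly $T_\mu$ fixes every point of $F(\mathcal S)$.

## 2. Strong convergence theorem

We prepare the main theorem with a demiclosedness principle and three lemmas. The first lemma says that a point which lies almost metrically between two points is weakly close to the corresponding convex combination.

**Lemma 2.1.** *Let $E$ be weakly uniformly convex, and let $f\in E^*$, $0<\alpha<1$ and $L,\varepsilon>0$. Then there is $\delta>0$ such that the conditions*

$$\|a-b\|\le L,\qquad\|c-a\|\le(1-\alpha)\|a-b\|+\delta,\qquad\|c-b\|\le\alpha\|a-b\|+\delta$$

*imply $|f(c-\alpha a-(1-\alpha)b)|\le\varepsilon$.*

*Proof.* Suppose that $a_n,b_n,c_n$ violate the assertion for $\delta=1/n$. We may assume that $\|a_n-b_n\|\to r$. Put

$$u_n=\frac{a_n-c_n}{1-\alpha},\qquad v_n=\frac{c_n-b_n}{\alpha}.$$

Then $\limsup\|u_n\|\le r$, $\limsup\|v_n\|\le r$ and $(1-\alpha)u_n+\alpha v_n=a_n-b_n$. Take $g_n\in E^*$ with $\|g_n\|\le1$ and $g_n(a_n-b_n)=\|a_n-b_n\|$. It follows that $g_n(u_n)\to r$ and $g_n(v_n)\to r$. Thus $\|u_n\|\to r$, $\|v_n\|\to r$ and $\|u_n+v_n\|\to2r$. Therefore

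$$c_n-\alpha a_n-(1-\alpha)b_n=\alpha(1-\alpha)(v_n-u_n)\rightharpoonup0,$$

which is a contradiction. □

By (4), the same $\delta$ has the following property: for $a,b\in C$, $j\in\mathbb N$ and $v=\alpha a+(1-\alpha)b$,

$$j\,(d(a)+d(b))\le\delta\quad\Longrightarrow\quad|f(R_jv-v)|\le\varepsilon.\tag{5}$$

This estimate concerns only two points and one functional, and it does not make $d(v)$ small. So the classical argument with long convex combinations is not available. Instead, we apply a resolvent after each combination of two points.

**Theorem 2.2.** *Let $E$ be a weakly uniformly convex Banach space which satisfies* (A) *or* (B). *Let $C$ be a nonempty bounded closed convex subset of $E$ and let $T:C\to C$ be nonexpansive. Then $I-T$ is demiclosed at zero.*

*Proof.* In both cases $C$ is weakly compact. Let $z_n\in C$, $z_n\rightharpoonup w$ and $d(z_n)\to0$.

*Case* (A). We first find a fixed point by the usual asymptotic center argument. The continuous convex function $r(y)=\limsup_n\|z_n-y\|$ attains its minimum $r_0$ over $C$ at some point $p$, and $r(Tp)\le r_0$. Choose a subsequence along which $\|z_n-\frac12(p+Tp)\|$ tends to $r(\frac12(p+Tp))\ge r_0$. Along it, the norms of $z_n-p$ and $z_n-Tp$ tend to $r_0$, and the norm of their sum tends to $2r_0$. Weak uniform convexity gives $Tp=p$.

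Suppose that $w\notin F(T)$. Since $F(T)$ is nonempty, closed and convex, there is $f\in E^*$ with $f(w)>\sup_{F(T)}f$. Let $\mathcal A$ be the set of all sequences $\{y_n\}$ in $C$ such that

$$d(y_n)\to0,\qquad\liminf_nf(y_n)\ge f(w).$$

It contains $\{z_n\}$. Let $\rho$ be the infimum of $\liminf_n\|y_n-p\|$ over $\mathcal A$. For each $n$ we can choose $y_n\in C$ with

$$d(y_n)<\frac1n,\qquad f(y_n)>f(w)-\frac1n,\qquad\|y_n-p\|<\rho+\frac1n.$$

Then $\{y_n\}\in\mathcal A$, and hence $\|y_n-p\|\to\rho$.

Let $m_k,n_k\to\infty$ be arbitrary, and put $v_k=\frac12(y_{m_k}+y_{n_k})$. Choose $j_k\to\infty$ so slowly that $j_k(d(y_{m_k})+d(y_{n_k}))\to0$. By (4) and (5), the sequence $\{R_{j_k}v_k\}$ belongs to $\mathcal A$. Applying (4) with $z=p$, we get

$$\rho\le\liminf_k\|R_{j_k}v_k-p\|\le\liminf_k\|v_k-p\|\le\limsup_k\|v_k-p\|\le\rho .$$

Thus $\|(y_m-p)+(y_n-p)\|\to2\rho$ as $m,n\to\infty$. By (A), $\{y_n\}$ converges strongly. Its limit $y$ satisfies $Ty=y$ and $f(y)\ge f(w)$, contrary to the choice of $f$.

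*Case* (B). Let $|\cdot|$ be an asymptotically uniformly smooth norm with $|\cdot|\le\|\cdot\|\le K|\cdot|$ for a constant $K$. Passing to a subsequence, we assume that $j\,d(z_j)\to0$. Fix $\varepsilon>0$ and take $\tau$ as in (2). Choose $\alpha\in(0,1)$ and then $N\in\mathbb N$ such that

$$2\alpha L\le\tau\varepsilon,\qquad(1-\alpha)^NL\le\varepsilon.$$

Define $G_j:C\to C$ by $G_jy=R_j(\alpha z_j+(1-\alpha)y)$. This mapping has Lipschitz constant at most $1-\alpha$, and (4) gives

$$d(G_jy)\le L/j,\qquad\|G_jy-y\|\le\alpha L+j\,d(y).\tag{6}$$

For $k\ge0$ and $\mathbf i=(i_1,\dots,i_{k+1})\in\mathbb N^{k+1}$, put

$$Y_k(\mathbf i)=G_{i_1}\cdots G_{i_k}z_{i_{k+1}}.$$

We write $\lim_{\mathbf i}$ for the iterated limit $\lim_{i_1\to\mathcal U}\cdots\lim_{i_{k+1}\to\mathcal U}$, which is the limit along an ultrafilter on $\mathbb N^{k+1}$. Such limits of vectors are taken in the weak topology. We claim that

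$$\lim_{\mathbf i}d(Y_k(\mathbf i))=0,\qquad\lim_{\mathbf i}Y_k(\mathbf i)=w.\tag{7}$$

Both equalities hold for $k=0$, and the first follows from (6) for $k\ge1$. Assume (7) for $k-1$, and write $\mathbf i=(i_1,\mathbf i')$. Since the limit in $\mathbf i'$ is taken first,

$$\lim_{\mathbf i}\,i_1\bigl(d(z_{i_1})+d(Y_{k-1}(\mathbf i'))\bigr)=0 .$$

Applying (5) to each $f\in E^*$, we see that $Y_k(\mathbf i)$ has the same weak limit as $\alpha z_{i_1}+(1-\alpha)Y_{k-1}(\mathbf i')$, namely $w$. This proves (7).

For $\sigma=(j_1,\dots,j_k)$ with $0\le k\le N$, put $G_\sigma=G_{j_1}\cdots G_{j_k}$, where $G_\emptyset=I$, and

$$m(\sigma)=\lim_{\mathbf i}G_\sigma Y_{N-k}(\mathbf i).$$

By (7), $m(\emptyset)=w$. Let $k<N$. By the definition of the iterated limit, $m(\sigma,j)\rightharpoonup m(\sigma)$ as $j\to\mathcal U$. For fixed $j,j'$ and $y=Y_{N-k-1}(\mathbf i)$, we have from (6)

$$\|G_\sigma G_jy-G_\sigma G_{j'}y\|\le(1-\alpha)^k\bigl(2\alpha L+(j+j')d(y)\bigr).$$

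Take the limit in $\mathbf i$, and afterwards let $j'\to\mathcal U$. By (7) and the weak lower semicontinuity of the norm,

$$\|m(\sigma,j)-m(\sigma)\|\le b_k,\qquad\text{where }b_k=2\alpha L(1-\alpha)^k.\tag{8}$$

Put $r_0=\varepsilon$ and $r_{k+1}=r_k+2\varepsilon b_k$. Then $b_k\le\tau r_k$ and $r_N\le(1+4L)\varepsilon$. Suppose that $\sigma$ has length $k<N$ and $|m(\sigma)-w|\le r_k$. By (8), we may apply (2) to $v=m(\sigma)-w$ and $u_j=m(\sigma,j)-m(\sigma)$. This shows that $|m(\sigma,j)-w|\le r_{k+1}$ for infinitely many $j$. Starting from the empty sequence, we obtain $\sigma=(j_1,\dots,j_N)$ with

$$L/j_1\le\varepsilon,\qquad\|m(\sigma)-w\|\le K(1+4L)\varepsilon .$$

Put $y=G_\sigma w$. By (6), $d(y)\le\varepsilon$. Also $\|y-G_\sigma z_i\|\le(1-\alpha)^NL\le\varepsilon$ for every $i$, so that $\|y-m(\sigma)\|\le\varepsilon$. Consequently,

$$d(w)\le d(y)+2\|y-w\|\le\bigl(3+2K(1+4L)\bigr)\varepsilon .$$

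Since $\varepsilon$ is arbitrary, $Tw=w$. □

In a uniformly convex space, long Cesàro means are approximate fixed points [3]. The next lemma is our substitute for this fact.

**Lemma 2.3.** *Let $C$ be a nonempty bounded closed convex subset of a weakly uniformly convex Banach space $E$, let $T:C\to C$ be nonexpansive and let $f\in E^*$. Put*

$$\gamma=\limsup_{N\to\infty}\,\sup_{y\in C}f(A_Ny).$$

*Then there is a sequence $\{z_n\}$ in $C$ with $d(z_n)\to0$ and $\liminf_nf(z_n)\ge\gamma$.*

*Proof.* Call a sequence $\{(y_n,N_n)\}$ in $C\times\mathbb N$ *extremal* if $N_n\to\infty$ and $f(A_{N_n}y_n)\to\gamma$. Such sequences exist. Let $\kappa$ be the infimum of $\liminf_nd(y_n)$ over all of them, and call an extremal sequence *minimal* if $d(y_n)\to\kappa$. A minimal sequence is obtained by choosing, for each $n$, a pair with

$$N_n\ge n,\qquad|f(A_{N_n}y_n)-\gamma|<\frac1n,\qquad d(y_n)<\kappa+\frac1n.$$

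Let $\{(y_n,N_n)\}$ be minimal. Discarding finitely many terms, assume that $N_n\ge2$, and put $M_n=\lfloor N_n/2\rfloor$. We show that $\{(Vy_n,M_n)\}$ is minimal. In the identity

$$f(A_{N_n}y_n)=\frac{M_n}{N_n}f(A_{M_n}y_n)+\frac{N_n-M_n}{N_n}f(A_{N_n-M_n}T^{M_n}y_n),$$

both coefficients tend to $1/2$, and both values of $f$ on the right have upper limit at most $\gamma$. Hence $\{(y_n,M_n)\}$ and $\{(T^{M_n}y_n,N_n-M_n)\}$ are extremal. In particular $\liminf_nd(T^{M_n}y_n)\ge\kappa$, and so

$$0\le\delta_n:=d(y_n)-d(T^{M_n}y_n)\to0 .$$

For $0\le k<M_n$, the distances from $T^kVy_n$ to $T^ky_n$ and to $T^{k+1}y_n$ are at most

$$\tfrac12d(y_n)\le\tfrac12\|T^ky_n-T^{k+1}y_n\|+\tfrac12\delta_n .$$

Lemma 2.1 with $\alpha=1/2$ therefore yields

$$\max_{0\le k<M_n}\Bigl|f\Bigl(T^kVy_n-\frac{T^ky_n+T^{k+1}y_n}2\Bigr)\Bigr|\to0 .$$

Averaging over $k$, we get

$$f\Bigl(A_{M_n}Vy_n-A_{M_n}y_n-\frac{T^{M_n}y_n-y_n}{2M_n}\Bigr)\to0 .$$

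Thus $\{(Vy_n,M_n)\}$ is extremal. It is minimal because $d(Vy_n)\le d(y_n)$.

Repeating this argument $m$ times, we find that

$$\kappa=\lim_nd(V^my_n)\le\sup_{y\in C}d(V^my)$$

for every $m$. By Lemma 1.1, $\kappa=0$. Finally, choose $0\le k_n<N_n$ with $f(T^{k_n}y_n)\ge f(A_{N_n}y_n)$. Since $d(T^{k_n}y_n)\le d(y_n)$, the points $z_n=T^{k_n}y_n$ have the required properties. □

**Lemma 2.4.** *Let $C$ be a nonempty bounded closed convex subset of a reflexive, weakly uniformly convex Banach space $E$. Let $\mathcal S=\{T(t):t\in S\}$ be a nonexpansive semigroup on $C$ such that every $I-T(s)$ is demiclosed at zero. Let $\{\mu_n\}$ be an asymptotically left invariant sequence of means on an admissible space $X$. Then $F(\mathcal S)$ is nonempty, closed and convex, and*

$$\limsup_{n\to\infty}\,\sup_{y\in C}f(T_{\mu_n}y)\le\sup_{q\in F(T(s))}f(q)\qquad(s\in S,\ f\in E^*).\tag{9}$$

*Proof.* Fix $s$ and $f$. Put $T=T(s)$, $\beta=\sup_C|f|$ and $\eta_n=\|\mu_n-\ell_s^*\mu_n\|$. For $y\in C$, let $g(t)=f(T(t)y)$. Then

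$$(\ell_s^kg)(t)=f(T^kT(t)y),\qquad|\mu_n(\ell_s^kg)-\mu_n(g)|\le k\beta\eta_n.$$

Averaging over $0\le k<N$ gives

$$f(T_{\mu_n}y)\le(\mu_n)_tf(A_NT(t)y)+N\beta\eta_n\le\sup_{z\in C}f(A_Nz)+N\beta\eta_n .$$

Letting $n\to\infty$ and then $N\to\infty$, we see that the left side of (9) is at most the number $\gamma$ of Lemma 2.3. The sequence given by that lemma has a weakly convergent subsequence. Its limit $q$ satisfies $f(q)\ge\gamma$, and $q\in F(T)$ by demiclosedness. This proves (9).

Each $F(T(s))$ is thus nonempty, closed and convex. By (9) and the separation theorem, it contains every weak subsequential limit of $\{T_{\mu_n}y\}$, for any $y\in C$. Hence $F(\mathcal S)$ is nonempty, closed and convex. □

We can now prove the main result.

**Theorem 2.5.** *Let $C$ be a nonempty bounded closed convex subset of a weakly uniformly convex Banach space $E$ which satisfies* (A) *or* (B). *Let $S$ be a semigroup, let $\mathcal S=\{T(t):t\in S\}$ be a nonexpansive semigroup on $C$, and let $\{\mu_n\}$ be an asymptotically left invariant sequence of means on an admissible space $X$. Let $\{t_n\}\subset(0,1)$ tend to $0$. Define*

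$$
\begin{aligned}
&x_1=x\in C,\\
&C_n=\overline{\mathrm{co}}\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\},\\
&x_{n+1}=P_{C_n\cap D_n}x,
\end{aligned}\tag{10}
$$

*where $D_n$ is any closed convex set with $F(\mathcal S)\subset D_n\subset C$. One may always take $D_n=C$, and if $E$ is smooth, one may take the sets $D_n$ of* (1).

*Then $F(\mathcal S)\ne\emptyset$, the sequence $\{x_n\}$ is well defined, and $x_n\rightharpoonup P_{F(\mathcal S)}x$. If $E$ has the Kadec–Klee property, in particular in case* (A), *then $x_n\to P_{F(\mathcal S)}x$.*

*The same conclusions hold if, instead of* (A) *or* (B), *we assume that $E$ is reflexive and every $I-T(s)$ is demiclosed at zero.*

*Proof.* By Theorem 2.2, it suffices to work under the last assumption. By Lemma 2.4, $F(\mathcal S)$ is nonempty, closed and convex. It is contained in the closed convex set $C_n\cap D_n$, so $x_{n+1}$ is well defined.

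The sets $D_n$ of (1) are allowed by the induction used in [1]. Indeed, $D_1=C$, and if $F(\mathcal S)\subset D_n$, then (3) with $K=C_n\cap D_n$ gives $F(\mathcal S)\subset D_{n+1}$.

Let $u=P_{F(\mathcal S)}x$. As $u\in C_n\cap D_n$, we have

$$\|x-x_{n+1}\|\le\|x-u\|.\tag{11}$$

Let $f\in E^*$. If $z\in C$ and $\|z-T_{\mu_n}z\|\le t_nL$, then

$$f(z)\le\sup_{y\in C}f(T_{\mu_n}y)+t_nL\|f\|.$$

This inequality defines a closed convex set, so it holds on $C_n$, and in particular at $x_{n+1}$. By (9),

$$\limsup_{n\to\infty}f(x_n)\le\sup_{q\in F(T(s))}f(q)\qquad(s\in S,\ f\in E^*).\tag{12}$$

Let $w$ be a weak subsequential limit of $\{x_n\}$. By (12) and the separation theorem, $w\in F(T(s))$ for every $s$. By (11), $\|x-w\|\le\|x-u\|$, and hence $w=u$. Since $C$ is weakly sequentially compact, $x_n\rightharpoonup u$.

Together with (11), this gives $\|x-x_n\|\to\|x-u\|$. If $E$ has the Kadec–Klee property, it follows that $x-x_n\to x-u$, that is, $x_n\to u$. □

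We close this section by showing that two of the hypotheses cannot be omitted. For a single mapping $T$, take the additive semigroup $S=\mathbb N$, $X=B(S)$ and $\mu_n(g)=\frac1n\sum_{i=1}^ng(i)$. Then $\|\mu_n-\ell_s^*\mu_n\|\le2s/n$ and

$$T_{\mu_n}=\frac1n\sum_{i=1}^nT^i.\tag{13}$$

**Lemma 2.6.** *Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a Banach space. Suppose that $x\in\overline{\mathrm{co}}\{z\in C:d(z)\le\delta\}$ for every $\delta>0$. Define $\{x_n\}$ by* (10) *and* (13), *with $D_n=C$ or with $D_n$ as in* (1). *Then $x_n=x$ for all $n$.*

*Proof.* Suppose that $x_n=x$. Then $D_n=C$ in both cases. If $T_{\mu_n}x=x$, then $x\in C_n$. Otherwise $t_n\|x-T_{\mu_n}x\|>0$, and the estimate $\|z-T_{\mu_n}z\|\le n\,d(z)$ again gives $x\in C_n$. Thus $x_{n+1}=x$. □

The hypothesis of Lemma 2.6 holds whenever $z_k\rightharpoonup x$ and $d(z_k)\to0$.

Below we use a standard device. For a seminorm $q$, put

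$$\Delta_q(u,v)=2q(u)^2+2q(v)^2-q(u+v)^2\ \ge\ (q(u)-q(v))^2.\tag{14}$$

If $q^2=\sum_kc_kq_k^2$ with $c_k>0$, then $\Delta_q=\sum_kc_k\Delta_{q_k}$. So whenever $\Delta_q$ vanishes or tends to $0$, the same is true of every $\Delta_{q_k}$.

**Example 2.7.** *There is a smooth, strictly convex space satisfying both* (A) *and* (B) *in which the scheme* (1) *fails.*

Let $|\cdot|_2$ be the norm of $\ell^2$ and $\{e_k\}$ its usual basis. Let $Q_k$ be the orthogonal projection onto the closed span of $e_k,e_{k+1},\dots$. On $E=\ell^2\times\mathbb R$, let $\nu$ be the norm with unit ball $B+(\{0\}\times[-1,1])$, where $B$ is the Hilbert unit ball of $E$. This set is a union of translates of $B$, so $\nu$ is smooth. Moreover,

$$|\xi|_2\le\nu(\xi,s)\le\max\{|\xi|_2,|s|\},\qquad\nu(0,s)=|s|/2 .$$

Give $E$ the norm

$$\|(\xi,s)\|^2=|\xi|_2^2+\sum_{k=1}^\infty2^{-k}\nu(Q_k\xi,s)^2 .$$

It is smooth, since the series can be differentiated termwise. It is equivalent to the Hilbert norm, so (B) holds.

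Suppose that $(\xi,s)$, $(\xi',s')$ and their midpoint have equal norms. By (14), $\xi=\xi'$ and

$$\nu(Q_k\xi,s)=\nu(Q_k\xi,s')=\nu\bigl(Q_k\xi,\tfrac12(s+s')\bigr)\qquad(k\in\mathbb N).$$

Letting $k\to\infty$ gives $|s|=|s'|=|s+s'|/2$, so $s=s'$. Thus $E$ is strictly convex.

If $\{(\xi_n,s_n)\}$ is a sequence as in the definition of 2-rotundity, then $\{\xi_n\}$ is Cauchy by (14) and the parallelogram law. So the sequence is relatively compact, and by strict convexity it has only one cluster point. Thus (A) holds.

Let $\Lambda$ be the diagonal operator with $\Lambda e_k=(1-2^{-k-1})^{1/2}e_k$. Then

$$\|(\xi,s)\|^2\ge\sum_k(2-2^{-k})\xi_k^2=2|\Lambda\xi|_2^2,$$

while $\|(\zeta,r)\|^2\le2|\zeta|_2^2$ whenever $|r|\le|\zeta|_2$. Applied to differences, these two inequalities show that

$$T(\xi,s)=(\Lambda\xi,\,1-|\Lambda\xi|_2)$$

is a nonexpansive self-mapping of $C=\{\xi:|\xi|_2\le1\}\times[0,1]$. We have $d((e_k,0))\to0$ and $(e_k,0)\rightharpoonup(0,0)$, but $T(0,0)=(0,1)$. By Lemma 2.6, the scheme started at $(0,0)$ stays at this point, which is not fixed.

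**Example 2.8.** *Boundedness of $C$ cannot be replaced by $F(\mathcal S)\neq\emptyset$, even in a Hilbert space.*

Let $C=\ell^2$, $K=\{y:\sum_kk|y_k|\le1\}$ and $T=I-P_K$. Then $T$ is nonexpansive and $T0=Te_1=0$. For $k\ge2$, put $z_k^\pm=e_1\pm(k+1/k)e_k$. Since

$$\langle y,e_1\pm ke_k\rangle\le1=\langle\pm e_k/k,\,e_1\pm ke_k\rangle\qquad(y\in K),$$

we have $P_Kz_k^\pm=\pm e_k/k$, and so $d(z_k^\pm)=1/k$. As $e_1=\frac12(z_k^++z_k^-)$, Lemma 2.6 shows that the scheme started at $e_1$ stays at $e_1\notin F(T)$.

## 3. Applications

In the next three theorems, $E$ is a reflexive, weakly uniformly convex Banach space with the Kadec–Klee property, $C$ is a nonempty bounded closed convex subset of $E$, and $\{t_n\}\subset(0,1)$ tends to $0$. We take either $D_n=C$ or, when $E$ is smooth, the sets $D_n$ of (1). The first result shows that in such spaces demiclosedness is exactly what the method requires.

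**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive. The sequence defined by* (10) *and* (13) *converges strongly to a fixed point of $T$ for every $x\in C$ if and only if $I-T$ is demiclosed at zero. This is the case under* (A) *or* (B), *and the limit is then $P_{F(T)}x$.*

*Proof.* Every $I-T^i$ need not be examined: the proof of Lemma 2.4 with $s=1$ uses only the demiclosedness of $I-T$, and $F(\mathcal S)=F(T)$. So the proof of Theorem 2.5 gives sufficiency and identifies the limit. Necessity follows from Lemma 2.6, and the assertion about (A) and (B) from Theorem 2.2. □

The theorem of Matsushita and Takahashi [13] extends in the same way.

**Theorem 3.2.** *Assume* (A) *or* (B), *and let $T:C\to C$ be nonexpansive. Then the sequence defined by* (10), *with $T$ in place of $T_{\mu_n}$, converges strongly to $P_{F(T)}x$.*

*Proof.* The set $F(T)$ is nonempty by Theorem 3.1, and the sequence is well defined as before. Let $f\in E^*$. Since $x_{n+1}\in C_n$, there is $z_n\in C$ with $d(z_n)\le t_nL$ and $f(z_n)\ge f(x_{n+1})-1/n$. By Theorem 2.2, all weak subsequential limits of $\{z_n\}$ lie in $F(T)$. Hence $\limsup_nf(x_n)\le\sup_{F(T)}f$. The proof now ends as that of Theorem 2.5 does after (12). □

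**Theorem 3.3.** *Assume* (A) *or* (B). *Let $\mathcal S=\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$ with continuous orbits, and let $0<s_n\to\infty$. Then the sequence defined by* (10) *with*

$$T_{\mu_n}z=\frac1{s_n}\int_0^{s_n}T(t)z\,dt$$

*converges strongly to $P_{F(\mathcal S)}x$.*

*Proof.* Let $X$ be the space of bounded continuous functions on $[0,\infty)$, and put $\mu_n(g)=s_n^{-1}\int_0^{s_n}g(t)\,dt$. Then $\|\mu_n-\ell_s^*\mu_n\|\le2s/s_n$, and Theorem 2.5 applies. □

Finally, we describe two classes of spaces covered by our results. The geometric arguments are standard, and we include them for completeness.

**Theorem 3.4.** *Each of the following spaces is weakly uniformly convex and 2-rotund, so that Theorem 2.5 holds in it with strong convergence:*

(i) *the $\ell^2$-sum of any sequence of uniformly convex Banach spaces;*

(ii) *any separable reflexive Banach space $(E,\|\cdot\|)$, equipped with a suitable norm $\|\cdot\|_1$ such that $\|\cdot\|\le\|\cdot\|_1\le(1+\varepsilon)\|\cdot\|$, where $\varepsilon>0$ is prescribed.*

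*In* (ii), *nonexpansiveness and metric projections refer to $\|\cdot\|_1$.*

*Proof.* (i) Write $u(k)$ for the $k$th coordinate of $u$. Let $\{u_n\}$ and $\{v_n\}$ be bounded, with $\Delta_{\|\cdot\|}(u_n,v_n)\to0$. By (14) and the uniform convexity of each summand, $u_n(k)-v_n(k)\to0$ for every $k$. Hence $u_n-v_n\rightharpoonup0$.

If $\{u_n\}$ is as in the definition of 2-rotundity, the same argument shows that each coordinate sequence is Cauchy. By (14), the scalar sequences $(\|u_n(k)\|)_k$ form a Cauchy sequence in $\ell^2$. So the tails of the $u_n$ are uniformly small, and $\{u_n\}$ converges strongly.

(ii) By a theorem of Odell and Schlumprecht [16], $E$ has an equivalent norm $|\cdot|$ such that every bounded sequence with $\lim_m\lim_n|u_m+u_n|=2\lim_n|u_n|$ converges strongly. Let $\{f_k\}$ be norm dense in the unit ball of $E^*$, and put

$$\|u\|_1^2=\|u\|^2+\eta\Bigl(|u|^2+\sum_{k=1}^\infty2^{-k}f_k(u)^2\Bigr).$$

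For small $\eta>0$ the required inequalities hold. Since $\Delta_{|f_k|}(u,v)=f_k(u-v)^2$, the new norm is weakly uniformly convex.

Let $\{u_n\}$ be as in the definition of 2-rotundity for $\|\cdot\|_1$. By (14), $|u_n|$ converges to some $r$, and $|u_m+u_n|\to2r$ as $m,n\to\infty$. Every subsequence has a further subsequence along which the inner limits $\lim_n|u_m+u_n|$ exist, and that subsequence converges strongly. By strict convexity of $\|\cdot\|_1$, all cluster points coincide. Hence $\{u_n\}$ converges strongly. □

For example, $(\sum_{k\ge2}L^k[0,1])_{\ell^2}$ is smooth, so the scheme (1) converges strongly in it without any modification. This space contains almost isometric copies of every $\ell_\infty^n$, and therefore has no equivalent uniformly convex norm; compare [4].
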